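# On parametric rates for the central copula subspace under rough conditional margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central copula subspace collects the linear combinations of covariates that drive the dependence among several responses. Its definition involves the conditional margins, whose nonparametric estimators may converge very slowly. We show that this need not affect the rate at which the subspace can be estimated. Suppose that the covariate density and the conditional copula are smooth, and that the margins are Hölder continuous functions of a projection of the covariates. For every positive Hölder exponent and all fixed dimensions, we construct a $\sqrt n$-consistent estimator, provided that the copula does not satisfy a certain type of linear partial differential equation. In regular analytic one-parameter families, this proviso holds for a generic link function whenever the copula subspace is not contained in the span of the marginal subspaces. A minimax lower bound shows that the proviso cannot be dropped. For bivariate Gaussian single-index copulas with bounded covariates, we obtain a necessary and sufficient condition on the index and the link. Fisher's link meets the condition on the link, while the linear and exponential links do not.

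## 1 Introduction

The covariates that determine the level of a response are often not those that determine its association with other responses. The distribution of a stock return may depend on many characteristics of the firm, while the co-movement of two returns also reacts to market stress. Conditional copulas (Patton 2006) separate these two kinds of effects.

Nagler, Claeskens and Gijbels (2025) carried this separation over to sufficient dimension reduction. They defined the central copula subspace and showed that, together with the marginal central subspaces, it spans the central subspace of the response vector. They also obtained the rate $n^{-1/2}$ for an adaptive outer product of gradients (OPG) estimator, when the subspace has dimension at most three and the conditional margins are known. Whether this rate survives nonparametric estimation of the margins was left open in their Section 7.3.

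Existing theory suggests that it survives only if the margins are very smooth or depend on few variables. Portier and Segers (2018) reach the parametric rate for a constant conditional copula with a scalar covariate. Fermanian and Lopez (2018) reach it for a single index in a parametric copula family, under rate conditions on the marginal estimators. The usual theory for orthogonal estimating equations asks for nuisance errors below $n^{-1/4}$ (Chernozhukov et al. 2018). For several functionals whose bias is quadratic in an $s$-smooth function of $m$ variables, no estimator is $\sqrt n$-consistent when $m>4s$ (Birgé and Massart 1995; Robins et al. 2009; Aronow and Lopatto 2026).

In this paper we show that the central copula subspace generically escapes such restrictions. Throughout, the covariate density and the copula are smooth. The margins are $s$-Hölder and depend on the covariates through their projection on a subspace $\mathcal M$.

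* For every $s>0$ and all dimensions, a penalized OPG estimator is $\sqrt n$-consistent unless the copula solves the differential equation (3.1) in a direction in which it varies (Theorem 4.1). The copula, the margins, the covariate density and the dimension of the target are unknown. The space $\mathcal M$ may be unknown as well (Proposition 4.1).
* In regular analytic one-parameter families, a generic link avoids this equation as soon as the copula varies in one direction orthogonal to $\mathcal M$ (Proposition 3.1). All simulation designs of Nagler et al. avoid it (Example 6.2).
* If the equation holds with regular coefficients and $\mathcal M$ is not contained in the target, then, under boundedness and integrability conditions, no estimator attains the parametric rate for small $s$ (Theorem 5.1). For bivariate Gaussian single-index copulas with bounded covariates, this leads to a complete classification (Theorem 6.1).

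The subspace is thus found at the parametric rate even where the values of the copula cannot be estimated faster than $n^{-4s/m}$, with $m=\dim\mathcal M$ (Remark 5.1).

The underlying principle is orthogonality of high order. It appears in the projected scores of Waterman and Lindsay (1996) and was developed by Mackey et al. (2018) and Bonhomme et al. (2024, 2026). Evdokimov and Zeleneev (2023) remove small measurement errors by correcting a known moment function with its derivatives. Jin et al. (2025) obtain robustness of arbitrary order in a partially linear model with independent non-Gaussian treatment noise, and prove a barrier for Gaussian noise. In our problem, the derivatives to be removed are those of the unknown copula, which cannot be estimated accurately enough to be plugged in. The main new step is to imitate the marginal errors by larger, deliberate shifts of the pseudo-observations, and to show that weights that are insensitive to these shifts are insensitive to the errors too.

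Our results concern rates. The order of orthogonality that we use is large and not optimized, and we make no claim about efficiency or finite samples.

Section 2 fixes the notation, and Section 3 introduces the differential equation. The estimator is given in Section 4 and the lower bound in Section 5. Section 6 treats specific families. The longer proofs are deferred to the Appendix.

## 2 Notation, definitions and background

Let $Y\in\mathbb R^q$, $q\ge2$, and $X\in\mathbb R^p$. Write $F_j(\cdot\mid x)$ for the conditional margins and $U_j=F_j(Y_j\mid X)$. The conditional copula $C_x$ is the distribution function of $U$ given $X=x$.

The *central copula subspace* $\mathcal S_C$ is the smallest subspace such that $C_x$ depends on $x$ only through the projection of $x$ on it. The marginal central subspaces are defined in the same way from $F_j(\cdot\mid x)$. Let $\mathcal M$ be a subspace containing all marginal central subspaces. The orthogonal projectors on $\mathcal S_C$ and $\mathcal M$ are $P_C$ and $P$, and their ranks are $d$ and $m$. Matrices and operators carry the operator norm.

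**Assumptions.**

* **A1.** The density $f$ of $X$ is positive and $p$ times continuously differentiable on an open convex set $\mathcal X$, and zero elsewhere.
* **A2.** The copulas $C_x$ are defined for all $x\in\mathbb R^p$ and satisfy $C_x=C_{P_Cx}$. The map $(u,x)\mapsto C_x(u)$ is infinitely differentiable on $(0,1)^q\times\mathbb R^p$.
* **A3.** Each $F_j(\cdot\mid x)$ is continuous and depends on $x$ only through $Px$. For some $s\in(0,1]$ and $L>0$,
$$\sup_y|F_j(y\mid x)-F_j(y\mid x')|\le L\|x-x'\|^s,\qquad x,x'\in\mathcal X .$$

The margins need not have densities or moments, and derivatives of the copula may explode at the boundary of the cube. We write $\partial_e$ for the derivative in $x$ in direction $e$. By convexity, $e\perp\mathcal S_C$ if and only if $\partial_eC_x(u)=0$ on $(0,1)^q\times\mathcal X$.

To compare upper and lower bounds, we use a local model. Let $\mathcal P(s,L,\varepsilon_0)$ consist of all laws with covariate density $f$, arbitrary margins satisfying A3, and conditional copula $x\mapsto C_{Ax}$, where
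$$\|A-I\|\le\varepsilon_0,\qquad A^\top\mathcal M=\mathcal M .$$
We always take $\varepsilon_0<1$ so small that the central copula subspace of such a law is $A^\top\mathcal S_C$. This is possible because finitely many gradients $\nabla_xC_x(u)$ span $\mathcal S_C$. If $\mathcal S_C$ is spanned by a vector $\beta\notin\mathcal M$, the model contains every index close to $\beta$. In uniform statements, $\mathcal S_C$ and $P_C$ refer to the law that generates the data.

**Definition 2.1 (Harmless margins).** The margins are **harmless** for $(f,C,\mathcal M)$ if, for every $s\in(0,1]$ and $L>0$, there are $\varepsilon_0>0$ and an estimator $\widehat P_C$ from $n$ independent observations such that $\|\widehat P_C-P_C\|=O_p(n^{-1/2})$ uniformly over $\mathcal P(s,L,\varepsilon_0)$.

This definition lets the estimator use $f$, $C$ and $\mathcal M$, which strengthens the negative results. The estimator of Section 4 does not use $f$ or $C$, and it needs only an estimate of $\mathcal M$.

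## 3 Confounding between the margins and the copula

Suppose that pseudo-observations $\bar U$ are computed from wrong margins that still depend on $x$ only through $w=Px$. Then
$$\Pr(\bar U\le u\mid X=x)=C_x\{u_1+\delta_1(u_1,w),\dots,u_q+\delta_q(u_q,w)\}$$
for certain errors $\delta_j$. These errors stay constant while $x$ moves in $w+\mathcal M^\perp$. On that set, their effect is, up to order $k$, a linear combination of the functions $x\mapsto\partial_u^\alpha C_x(u)$, $1\le|\alpha|\le k$. A covariate effect of this form can be mistaken for an error in the margins.

### 3.1 Confounded directions

A *window* is a nonempty bounded open convex set $D$ with closure in $\mathcal X$. Its *fibres* are the sets $D_w=\{x\in D:Px=w\}$. Fix a window and a finite set $\mathcal U\subset(0,1)^q$. For a multi-index $\alpha$, put $u_\alpha=(u_j:\alpha_j>0)$.

**Definition 3.1 (Confounded direction).** A vector $e\in\mathbb R^p$ is **$k$-confounded** if, for all $w$ in a dense subset of $PD$, there are numbers $a_\alpha(u_\alpha,w)$ such that
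$$\partial_eC_x(u)=\sum_{1\le|\alpha|\le k}a_\alpha(u_\alpha,w)\,\partial_u^\alpha C_x(u)\qquad\text{for all }u\in\mathcal U,\ x\in D_w. \tag{3.1}$$
**Condition $N_k$** holds if every $k$-confounded vector is orthogonal to $\mathcal S_C$.

We need a dual form of this condition. Let $J=|\mathcal U|$, and let $N$ be the number of distinct pairs $(j,u_j)$ with $u\in\mathcal U$. For $v\in\mathbb R^N$, indexed by these pairs, define
$$u[v]=(u_j+v_{(j,u_j)})_{j\le q},\qquad \Gamma_x(v)=\big(C_x(u[v])\big)_{u\in\mathcal U}\in\mathbb R^J .$$
The *jets* are the partial derivatives of $\Gamma_x(v)$ in $v$ at $v=0$, of orders $1,\dots,k$, viewed as functions of $x$. Equation (3.1) says that $\partial_e\Gamma_x(0)$ is a linear combination of jets on $D_w$.

Let $\mathcal N$ be the space of all $\psi\in C_c^\infty(D;\mathbb R^J)$ with $\int_{D_w}\psi^\top\gamma=0$ for every $w$ and every jet $\gamma$. Define the weighted average gradient
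$$b(\psi)=\int\sum_{u\in\mathcal U}\psi_u(x)\nabla_xC_x(u)\,dx\in\mathcal S_C .$$

**Lemma 3.1.** *Under A2, a vector $e$ is $k$-confounded if and only if $e\perp b(\mathcal N)$. Hence $N_k$ holds if and only if $b(\mathcal N)=\mathcal S_C$.*

*Proof.* Put $\gamma_0(x)=\partial_e\Gamma_x(0)$. If $e$ is confounded and $\psi\in\mathcal N$, the continuous function $w\mapsto\int_{D_w}\psi^\top\gamma_0$ vanishes on a dense set. Its integral $e^\top b(\psi)$ is therefore zero.

If $e$ is not confounded, (3.1) has no solution for all $w$ in a nonempty open set. Choose $w_0$ in this set so that the span of the jets on $D_{w_0}$ has maximal dimension, and choose jets $\gamma_1,\dots,\gamma_l$ that form a basis there. Then $\gamma_0,\dots,\gamma_l$ are linearly independent on $D_{w_0}$. For a suitable nonnegative $\chi\in C_c^\infty(D)$, the matrix $G(w)=(\int_{D_w}\chi\gamma_i^\top\gamma_j)_{i,j=0}^l$ is thus invertible near $w_0$. By maximality, $\gamma_1,\dots,\gamma_l$ span the jets on the nearby fibres too.

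Let $\zeta$ be a smooth probability density on $\mathcal M$ supported near $w_0$, and set
$$\psi(x)=\zeta(Px)\chi(x)\sum_{j=0}^l\{G(Px)^{-1}\}_{0j}\gamma_j(x).$$
Then $\psi\in\mathcal N$ and $e^\top b(\psi)=1$. ∎

The lemma shows that $N_k$ is preserved when the window is enlarged.

### 3.2 Generic links are not confounded

**Proposition 3.1.** *Let $C(u;\theta)$ be a family of copulas that is real analytic on $(0,1)^q\times\Theta$, where $\Theta$ is an open interval. Suppose that the family is regular in the sense that $\partial_\theta C(u_0;\theta)\ne0$ on $\Theta$ for some $u_0$. Let $B\in\mathbb R^{p\times d}$ have rank $d$ and $\operatorname{span}(B)\not\subset\mathcal M$. Fix a window and let $\mathcal U=\{u_0\}$.*

*Then, for all links $\vartheta$ in a dense $G_\delta$ subset of $C^\infty(\mathbb R^d;\Theta)$, the copula $C_x=C\{\cdot\,;\vartheta(B^\top x)\}$ has $\mathcal S_C=\operatorname{span}(B)$ and satisfies $N_k$ for every $k$. The topology is that of locally uniform convergence of all derivatives.*

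*Proof.* Fix $k$. Let $R_1,\dots,R_l$ be a basis for the span of the analytic functions $\partial_u^\alpha C(u_0;\theta)/\partial_\theta C(u_0;\theta)$, $1\le|\alpha|\le k$. Some fibre of $D$ contains a closed segment that $B^\top$ maps onto a nondegenerate segment $I$. Let $\mathcal O$ be the set of links for which
$$\partial_1\vartheta,\dots,\partial_d\vartheta,\ R_1\circ\vartheta,\dots,R_l\circ\vartheta$$
are linearly independent on $I$. Their Gram determinant is continuous in $\vartheta$ and under translations of $I$. Thus $\mathcal O$ is open, and for $\vartheta\in\mathcal O$ every confounded $e$ satisfies $B^\top e=0$. This gives both $N_k$ and $\mathcal S_C=\operatorname{span}(B)$.

To see that $\mathcal O$ is nonempty, use affine coordinates in which $I=[0,1]\times\{0\}$. Among the functions $\exp(i\theta)$, $i=1,2,\dots$, choose $r_1,\dots,r_d$ that are linearly independent modulo $R_1,\dots,R_l$. For small $c>0$, the equation $\gamma'=c\,r_1(\gamma)$ has a solution in $\Theta$ on a neighbourhood of $[0,1]$. By analyticity of the $r_i$ and $R_i$, any link $\vartheta_1$ that equals $\gamma(z_1)+\sum_{i\ge2}z_ir_i\{\gamma(z_1)\}$ near $I$ belongs to $\mathcal O$.

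For an arbitrary link $\vartheta$, the Gram determinant of $(1-t)\vartheta+t\vartheta_1$ is analytic in $t\in[0,1]$ and nonzero at $t=1$. Hence $\mathcal O$ is dense. Intersect over $k$ and apply Baire's theorem. ∎

The proposition allows $m=p-1$, and it allows $\mathcal S_C$ and $\mathcal M$ to overlap.

## 4 Estimation of the central copula subspace

### 4.1 A penalized OPG matrix

For convenience, let the sample have size $3n$, and split it into parts $I_0,I_1,I_2$ of size $n$. Fix a window $D'$ containing the closure of $D$. Choose an integer $k$ and two scales according to
$$k\ge1+\frac{2p(p+4)}{s},\qquad \eta=n^{-1/(2k+2)},\qquad h=\eta^{(p+4)/s}. \tag{4.1}$$

**Step 1: reweighting.** Let $\widehat f$ be the kernel density estimator computed from $I_0$ with bandwidth $n^{-1/(2p)}$. Its kernel is bounded and compactly supported, with vanishing moments of orders $1,\dots,p-1$. Put $\tilde f=\max(\widehat f,1/n)$ and
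$$\mu(g)=\int_{\mathcal X} \mathrm E\{g(X,Y)\mid X=x\}\,dx,\qquad \widehat\mu_l(g)=\frac1n\sum_{i\in I_l}\frac{g(X_i,Y_i)}{\tilde f(X_i)},\quad l=1,2 .$$

**Step 2: pseudo-observations.** Let $K$ be a bounded probability density supported in the unit ball of $\mathbb R^p$, and $K_h=h^{-p}K(\cdot/h)$. Define
$$\widehat F_j(y\mid x)=\widehat\mu_1\{K_h(X-x)1(Y_j\le y)\},\qquad \widehat U_j=\widehat F_j(Y_j\mid X).$$
These estimators are heavily oversmoothed. Their smoothing bias is large, but it depends on $x$ only through $Px$.

**Step 3: deliberate shifts.** Let $T\in[-1,1]^N$ have independent components with a $C^\infty$ density. For $v\in\mathcal V=\{0,\dots,k\}^N$, define the smoothed and shifted indicators
$$g_v(z)=\big(\Pr\{z\le u[\eta(v+T)]\}\big)_{u\in\mathcal U},\qquad z\in\mathbb R^q .$$
Let $H$ be the Sobolev space $H_0^{k+p+1}(D;\mathbb R^J)$, with its elements extended by zero. It embeds continuously in $C^{k+1}$. Let $\kappa(y)=(1-\|y\|)_+$, and let $\widehat P$ be an estimator of $P$. Define linear maps $\widehat S:H\to\mathbb R^p$ and $\widehat R:H\to L^2(\mathcal V\times D')$ by
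$$\widehat S\psi=-\widehat\mu_2\Big\{\sum_{u\in\mathcal U}\nabla\psi_u(X)\,g_0(\widehat U)_u\Big\},$$
$$(\widehat R\psi)(v,z)=\widehat\mu_2\Big[\psi(X)^\top\{g_v(\widehat U)-g_0(\widehat U)\}\,\kappa\{\widehat P(X-z)/\eta\}\Big].$$
The first map estimates $b(\psi)$ through integration by parts, as in Powell et al. (1989). The second measures, locally in $PX$, how the weight $\psi$ reacts to the shifts.

**Step 4: eigenvectors.** With $*$ denoting the adjoint, define the $p\times p$ matrix
$$\widehat\Delta=\widehat S\,(I+n\eta^4\widehat R^*\widehat R)^{-1}\widehat S^* .$$
Let $\widehat P_C$ project on the span of its eigenvectors with eigenvalues above $n^{-1/2}$.

The matrix satisfies
$$e^\top\widehat\Delta e=\sup\big\{(e^\top\widehat S\psi)^2:\ \|\psi\|_H^2+n\eta^4\|\widehat R\psi\|^2\le1\big\}. \tag{4.2}$$
It plays the role of the OPG matrix of Xia et al. (2002), restricted to weights that hardly react to the shifts. Penalizing such an imbalance is in the spirit of Hirshberg and Wager (2021).

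### 4.2 The parametric rate

The following result is proved in Appendix A.2.

**Theorem 4.1.** *Suppose that A1–A3 and (4.1) hold, and that $\|\widehat P-P\|=O_p(n^{-1/2})$.*

1. *Uniformly over unit vectors $e\perp\mathcal S_C$, we have $e^\top\widehat\Delta e=O_p(n^{-1})$.*
2. *If $N_k$ holds, then $\Pr(\operatorname{rank}\widehat P_C=d)\to1$ and*
$$\|\widehat P_C-P_C\|=O_p(n^{-1/2}).$$

*For small $\varepsilon_0$, these conclusions hold uniformly over every subset of $\mathcal P(s,L,\varepsilon_0)$ on which the bound for $\widehat P$ is uniform. In particular, the margins are harmless if, for every $k$, condition $N_k$ holds for some $D$ and $\mathcal U$.*

There is no restriction linking $s$ to $p$, $m$ or $d$, and only a lower bound on $s$ is needed for tuning. The proof uses A3 only on $D'$. Part 1 does not require $N_k$. For example, under the simplifying assumption $\mathcal S_C=\{0\}$, all eigenvalues of $\widehat\Delta$ are $O_p(n^{-1})$.

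### 4.3 Unknown marginal subspaces

The space $\mathcal M$ can be estimated without a penalty. On the scalar version of $H$, define
$$\widehat S_{j,y}\psi=-\widehat\mu_1\{\nabla\psi(X)1(Y_j\le y)\},\qquad \widehat\Delta_{\mathcal M}=\sum_{j=1}^q\int\widehat S_{j,y}\widehat S_{j,y}^*\,d\Phi(y),$$
where $\Phi$ is the standard normal distribution function. Let $\Delta_{\mathcal M}$ be the same matrix with $\mu$ in place of $\widehat\mu_1$. Let $\widehat P$ project on the eigenvectors of $\widehat\Delta_{\mathcal M}$ with eigenvalues above $n^{-1/2}$.

**Proposition 4.1.** *Suppose that A1 and A3 hold and that $\mathcal M$ is the span of the marginal central subspaces. For every sufficiently large window, $\Delta_{\mathcal M}$ has range $\mathcal M$ and $\|\widehat P-P\|=O_p(n^{-1/2})$. The bound is uniform over margins for which the $m$-th largest eigenvalue of $\Delta_{\mathcal M}$ is bounded away from zero.*

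*Proof.* We have $e^\top\Delta_{\mathcal M}e=0$ if and only if the distributional derivative $\partial_eF_j(y\mid\cdot)$ vanishes on $D$ for all $j$ and almost all $y$. By continuity, this means that the margins are constant along $e$ within $D$. These null spaces decrease to $\mathcal M^\perp$ as $D$ increases to $\mathcal X$. Being finite dimensional, they eventually equal it.

By Lemma A.1, the square roots of $e^\top\widehat\Delta_{\mathcal M}e$ and $e^\top\Delta_{\mathcal M}e$ differ by $O_p(n^{-1/2})$, uniformly over unit vectors. Now apply Lemma A.3. ∎

## 5 A lower bound under confounding

For a converse, we need (3.1) on the whole cube, with coefficients that actual margins can produce. Let $\mathcal D=\partial^q/\partial u_1\cdots\partial u_q$, let $c_x=\mathcal DC_x$, and put
$$\|g\|_c^2=\mathrm E\int g_X(u)^2/c_X(u)\,du .$$

* **A4.** The set $\mathcal X$ and the density $f$ are bounded, and $c_x>0$. For every compact $\mathcal K\subset(0,1)$ and every integer $l$, there are $\varepsilon_1>0$ and a function $G$ with $\|G\|_c<\infty$ such that
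$$|\partial_u^\alpha c_{x'}(u')|+\|\nabla_xc_{x'}(u')\|\le G_x(u).$$
This is required whenever $x\in\mathcal X$, $|\alpha|\le l$, $\|x'-x\|+\|u'-u\|\le\varepsilon_1$, and both $u_j'=u_j$ and $\alpha_j=0$ for every $j$ with $u_j\notin\mathcal K$.

The domination holds if $c$ is smooth and positive on the closed cube. It also holds for the Gaussian copulas of Section 6.

**Definition 5.1 (Regular confounding).** A vector $e$ is **regularly $k$-confounded** if $\inf_{\mathcal L}\|\mathcal D(\partial_eC-\mathcal LC)\|_c=0$. The infimum is over the operators
$$\mathcal L=\sum_{1\le|\alpha|\le k}a_\alpha(u_\alpha,Px)\,\partial_u^\alpha$$
whose coefficients are smooth and compactly supported in $(u_\alpha,w)$, with $u_\alpha$ ranging over the open cube.

**Theorem 5.1.** *Suppose that A1, A2 and A4 hold, that $\mathcal M\not\subset\mathcal S_C$, and that some $e\not\perp\mathcal S_C$ is regularly $k$-confounded. If $s\in(0,1]$ and $s<m/(4k)$, then for all $L,t>0$ and every small $\varepsilon_0>0$,*
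$$\liminf_{n\to\infty}\ \inf_{\widehat P_C}\ \sup_{\mathcal P(s,L,\varepsilon_0)}\Pr\big(\sqrt n\,\|\widehat P_C-P_C\|>t\big)\ge\frac12 .$$
*In particular, the margins are not harmless.*

The proof is in Appendix A.3. In the excluded case $\mathcal M\subset\mathcal S_C$, the target is the ordinary central subspace of $Y$ given $X$, so the margins need not be removed. For general copulas, Theorems 4.1 and 5.1 leave open the case in which (3.1) holds but regular confounding does not. Section 6 closes this gap for Gaussian single-index copulas.

**Remark 5.1.** The copula itself remains hard to estimate, with or without confounding. Assume A1, A2, A4 and $m\ge1$. Fix $(u,x)$ and a cutoff $\chi\in C_c^\infty(0,1)$ equal to one near $u_1$ and $u_2$. Apply Lemma A.5 with
$$\nu_\omega(y)=\cos(2\pi\omega)\big(\chi(y_1),\pm\chi(y_2),0,\dots,0\big).$$
The averaged distribution function in that lemma is a smooth copula $C'_x$ that depends only on $P_Cx$, and
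$$C_x'(u)-C_x(u)=\tfrac14\sigma^2(\partial_{u_1}\pm\partial_{u_2})^2C_x(u)+o(\sigma^2).$$
The leading term is nonzero for one choice of sign, because $\partial_{u_1}\partial_{u_2}C_x>0$. When $\sigma=o(n^{-2s/m})$, the copula $C'$ with uniform margins cannot be distinguished from $C$ with rough margins. In a model containing these laws, $C_x(u)$ therefore cannot be estimated uniformly at any rate $n^{-a}$ with $a>4s/m$.

## 6 Gaussian and Clayton copulas

**Theorem 6.1.** *Let $q=2$, and let $C_x$ be the Gaussian copula with correlation $\rho(\beta^\top x)$. Here $\rho:\mathbb R\to(-1,1)$ is smooth and nonconstant on $\beta^\top\mathcal X$. Suppose that A1 holds, that $\mathcal X$ and $f$ are bounded, and that $\mathcal M\not\subset\operatorname{span}(\beta)$.*

*The margins are harmless if and only if both of the following hold:*

1. *$\beta\notin\mathcal M$.*
2. *There is no integer $l\ge0$ and polynomial $Q$ of degree at most $2l+1$ such that*
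$$(1-\rho^2)^l\rho'=Q(\rho)\quad\text{on }\beta^\top\mathcal X. \tag{6.1}$$

*In that case, the estimator of Section 4 attains the parametric rate with $\mathcal U=\{(\frac12,\frac12),(\frac12,\Phi(1))\}$ and any sufficiently large window.*

The proof is in Appendix A.4.

**Example 6.1 (Three links).** In the setting of Theorem 6.1, let $\beta\notin\mathcal M$. Fisher's link $\rho=\tanh$ satisfies $\rho'=1-\rho^2$, so (6.1) would require a polynomial of degree $2l+2$. The index is therefore $\sqrt n$-estimable for every $s>0$ and every $m$.

Links that are linear or exponential on $\beta^\top\mathcal X$ solve (6.1) with $l=0$. The proof shows that they are regularly $2$-confounded. For these links, even Lipschitz margins rule out the parametric rate when $m\ge9$. □

**Example 6.2 (The designs of Nagler et al.).** In their simulations, $X$ is Gaussian, the margins are locally Lipschitz, and $\mathcal M$ is spanned by the second, fourth and fifth coordinate directions. The copula is Gaussian or Clayton, with Kendall's tau
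$$\tau(x)=\frac12+\frac25\prod_{j=1}^d\tanh(ax_j),\qquad a>0,\quad d\in\{1,2\}.$$
For $d=2$, the spaces $\mathcal S_C$ and $\mathcal M$ overlap. We check $N_k$ for every $k$ and every window, with $\mathcal U=\{(\frac12,\frac12)\}$.

Let $e\not\perp\mathcal S_C$ and consider a fibre with $x_2\ne0$. On it, $\tau$ ranges over an interval and $\partial_1\tau$ is a polynomial of degree two in $\tau$. If $d=2$, then $\partial_2\tau$ is a polynomial of degree one. Hence $\partial_e\tau$ is a nonconstant polynomial in $\tau$.

For the Gaussian family, $C_x(\frac12,\frac12)=(1+\tau)/4$ with $\tau=(2/\pi)\arcsin\rho$. The jets are algebraic functions of $\rho$ by (A.8) below. Since $\arcsin$ is not algebraic, (3.1) fails.

For the Clayton family, $\theta=2\tau/(1-\tau)$, so $\partial_e\theta$ is a nonzero rational function of $\theta$. At $u=(\frac12,\frac12)$ we have $C=(2^{\theta+1}-1)^{-1/\theta}$, and each ratio $\partial_u^\alpha C/C$ extends meromorphically to $\theta\in\mathbb C$. On the other hand, $\partial_\theta\log C$ differs from $\theta^{-2}\log(2^{\theta+1}-1)$ by a meromorphic function. This logarithm has a branch point at $\theta=-1$, so (3.1) fails again.

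Theorem 4.1 and Proposition 4.1 thus give the parametric rate in all these designs, with nonparametric margins. □

## Appendix A Technical proofs

Throughout, $n$ is large and $\lesssim$ hides constants that do not depend on $n$. In A.1 and A.2 we work under the assumptions of Theorem 4.1, and the constants depend on the margins only through $s$ and $L$.

### A.1 Preliminaries

**Lemma A.1.** *Assume A1. Let $g(x,y)$ be a nonrandom measurable function with values in a separable Hilbert space, with $\|g\|\le1$ and $g=0$ for $x\notin D'$. Then*
$$\mathrm E\|\mu\{g(f/\tilde f-1)\}\|^2\lesssim n^{-1},\qquad \mathrm E\|\widehat\mu_l(g)-\mu(g)\|^2\lesssim n^{-1}.$$
*Moreover, $\mathrm E\int_{D'}(f/\tilde f-1)^2\lesssim n^{-1/2}$.*

*Proof.* Uniformly on $D'$, the bias of $\widehat f$ is $O(n^{-1/2})$, its variance is $O(n^{-1/2})$, and its fourth central moment is $O(n^{-1})$. Bernstein's inequality gives $\Pr\{\widehat f(x)<f(x)/2\}\le2\exp(-c\sqrt n)$. Both $|\widehat f|$ and $1/\tilde f$ are bounded by powers of $n$. Therefore
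$$f/\tilde f-1=-(\widehat f-\mathrm E\widehat f)/f+r_n,\qquad \sup_{x\in D'}\mathrm E\,r_n(x)^2\lesssim n^{-1}.$$
This proves the last claim. When integrated against $\mathrm E(g\mid X=x)$, the first term on the right becomes an average of $n$ independent, centred, bounded random elements. This proves the first claim.

Given $I_0$, the average $\widehat\mu_l(g)$ has mean $\mu(gf/\tilde f)$ and variance at most $n^{-1}\int_{D'}f/\tilde f^2$. The second claim follows. ∎

For $x\in D$, put
$$\bar F_j(y\mid x)=\int K(z)F_j(y\mid x+hz)\,dz,\qquad \bar U_j=\bar F_j(Y_j\mid X).$$
The function $\bar F_j(\cdot\mid x)$ is a distribution function and depends on $x$ only through $Px$. By A3,
$$|\bar U_j-U_j|\le\delta:=Lh^s=L\eta^{p+4}. \tag{A.1}$$
Define nonrandom operators $S$ and $R$ by replacing $(\widehat\mu_2,\widehat U,\widehat P)$ with $(\mu,\bar U,P)$ in $\widehat S$ and $\widehat R$.

**Lemma A.2.** *We have $\|\widehat S-S\|=O_p(n^{-1/2})$ and $\|\widehat R-R\|=O_p(n^{-1/2}\eta^{-1})$.*

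*Proof.* Let $g$ be a component of some $g_v$. Let $\phi(x)$ be nonrandom, Hilbert space valued, bounded by one, and zero outside $D$. We first show that
$$\|\widehat\mu_2\{\phi\, g(\widehat U)\}-\mu\{\phi\, g(\bar U)\}\|=O_p(n^{-1/2}). \tag{A.2}$$
Given $I_0$ and $I_1$, the average is within $O_p(n^{-1/2})$ of its mean $\mu\{\phi\,g(\widehat U)f/\tilde f\}$.

Put $\xi=\widehat U-\bar U$. By (4.1), $\eta^{-1}h^{-p}\le n^{1/4}$. Applying Lemma A.1 to $\widehat F_j(y\mid x)$ for each $(x,y)$ therefore gives
$$\mathrm E\,\mu(1_D\|\xi\|^2)\lesssim h^{-2p}n^{-1}\le\eta^2n^{-1/2}. \tag{A.3}$$

The term $\mu\{\phi\,g(\bar U)(f/\tilde f-1)\}$ is $O_p(n^{-1/2})$ by Lemma A.1. Since $|g(\widehat U)-g(\bar U)|\lesssim\|\xi\|/\eta$, the Cauchy–Schwarz inequality, (A.3) and Lemma A.1 give the same order for
$$\mu[\phi\{g(\widehat U)-g(\bar U)\}(f/\tilde f-1)].$$
Next, expand
$$g(\widehat U)-g(\bar U)=\sum_j\partial_jg(\bar U)\xi_j+O(\eta^{-2}\|\xi\|^2).$$
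The remainder contributes $O_p(n^{-1/2})$ by (A.3). For the linear terms, Fubini's theorem gives $\mu\{\phi\,\partial_jg(\bar U)\xi_j\}=(\widehat\mu_1-\mu)(\gamma)$, where
$$\gamma(x',y')=\int\phi(x)K_h(x'-x)\,\mathrm E\{\partial_jg(\bar U)1(y_j'\le Y_j)\mid X=x\}\,dx .$$
The derivative $\partial_jg$ is $O(\eta^{-1})$, and it vanishes unless its $j$-th argument lies in an interval of length $2\eta$. Since $U_j$ is conditionally uniform, (A.1) gives $\mathrm E\{|\partial_jg(\bar U)|\mid X=x\}\lesssim1$. Thus $\gamma$ is bounded, and Lemma A.1 completes the proof of (A.2).

Now apply (A.2) in spaces of Hilbert–Schmidt operators, taking for $\phi(x)$ the maps
$$\psi\mapsto\nabla\psi_u(x)\qquad\text{and}\qquad\psi\mapsto\psi_u(x)\kappa\{P(x-\cdot)/\eta\}.$$
Their ranks and norms are bounded. Finally, replacing $P$ by $\widehat P$ changes $\kappa$ by $O(\|\widehat P-P\|/\eta)$, and $\widehat\mu_2(1_D)=O_p(1)$. ∎

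**Lemma A.3.** *Let $\Delta$ be positive semidefinite and let $\mathcal S$ be a subspace. Suppose that $e^\top\Delta e\le a$ for unit vectors $e\perp\mathcal S$, and $e^\top\Delta e\ge c$ for unit vectors $e\in\mathcal S$, where $a<n^{-1/2}<c$. Then exactly $\dim\mathcal S$ eigenvalues exceed $n^{-1/2}$. The projector on their eigenvectors is within $(pa/c)^{1/2}$ of the projector on $\mathcal S$.*

*Proof.* By the Courant–Fischer theorem, $\dim\mathcal S$ eigenvalues are at least $c$ and the others are at most $a$. A unit eigenvector $v$ from the first group satisfies $c(e^\top v)^2\le e^\top\Delta e\le a$ for all unit $e\perp\mathcal S$. Its squared distance from $\mathcal S$ is thus at most $a/c$. Sum over an orthonormal basis of such eigenvectors. ∎

### A.2 Proof of Theorem 4.1

The second part of the next lemma is the key step. It bounds the bias caused by the margins by the reaction to the deliberate shifts.

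**Lemma A.4.**

1. *For $\psi\in\mathcal N$, we have $\|R\psi\|\lesssim n^{-1/2}\|\psi\|_H$ and $\|S\psi-b(\psi)\|\lesssim\eta\|\psi\|_H$.*
2. *For all $\psi\in H$ and all unit vectors $e\perp\mathcal S_C$,*
$$|e^\top S\psi|\lesssim\eta^2\|R\psi\|+n^{-1/2}\|\psi\|_H .$$

*Proof.* Assume $\|\psi\|_H=1$, and recall that $\eta^{k+1}=n^{-1/2}$.

*Representation.* Given $X=x\in D$, the event $\{\bar U_j\le t\}$ restricts $Y_j$ to a lower half-line. It therefore agrees almost surely with $\{U_j\le t'\}$, where $t'$ is its conditional probability. The number $t'$ depends only on $(j,t,Px)$, and $|t'-t|\le\delta$ by (A.1). Consequently,
$$\mathrm E\{g_v(\bar U)\mid X=x\}=\mathrm E\,\Gamma_x\{\eta V_v(Px)\},\qquad \|V_v(w)-v-T\|_\infty\le\delta/\eta, \tag{A.4}$$
where $V_v(w)$ is a measurable function of $(T,w)$. For $w\notin PD$, set $V_v(w)=v+T$.

For $w\in\mathcal M$ and $v$ near zero, define
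$$\Psi(v,w)=\int_{\mathcal M^\perp}\psi(w+z)^\top\Gamma_{w+z}(v)\,dz .$$
This function vanishes for $w\notin PD$, and its derivatives up to order $k+1$ are bounded. By (A.4),
$$(R\psi)(v,z)=\int_{\mathcal M}\kappa\Big(\frac{w-Pz}\eta\Big)\,\mathrm E\big[\Psi\{\eta V_v(w),w\}-\Psi\{\eta V_0(w),w\}\big]\,dw . \tag{A.5}$$
We use this formula for all $z\in\mathbb R^p$. It depends on $z$ only through $Pz$.

*Part 1.* For $\psi\in\mathcal N$, the derivatives of $\Psi$ in $v$ of orders $1,\dots,k$ vanish at $v=0$. The bracket in (A.5) is then $O(\eta^{k+1})$. The bound for $S\psi$ follows from (A.4) and integration by parts.

*Part 2: the bias.* Let $e\perp\mathcal S_C$, so that $\partial_e\Gamma_x(v)=0$. The derivative along the component of $e$ in $\mathcal M^\perp$ integrates to zero over a fibre. Hence, for fixed $v$,
$$\int_{\mathcal M^\perp}(\partial_e\psi)(w+z)^\top\Gamma_{w+z}(v)\,dz=(Pe)^\top\nabla_w\Psi(v,w),$$
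where $\nabla_w$ acts on the second argument only. Also, $\int\nabla_w\Psi(\eta T,w)\,dw=0$. Therefore
$$e^\top S\psi=-(Pe)^\top\int_{\mathcal M}\mathrm E\big[(\nabla_w\Psi)\{\eta V_0(w),w\}-(\nabla_w\Psi)(\eta T,w)\big]\,dw,$$
and so
$$|e^\top S\psi|\lesssim\delta\int_{PD}\ \sup_{\|v\|_\infty\le2\eta}\|\nabla_v\nabla_w\Psi(v,w)\|\,dw . \tag{A.6}$$

*Part 2: a norm on polynomials.* Let $\mathcal Q$ be the space of polynomials on $\mathbb R^N\times\mathcal M$ of degree at most $k$ that vanish at $v=0$. Put
$$\bar Q(v,z)=\int_{\mathcal M}\mathrm E\,Q(v+T,z+y)\,\kappa(y)\,dy,$$
$$|Q|_*^2=\sum_{v\in\mathcal V}\int_{z\in\mathcal M,\ \|z\|\le1}\{\bar Q(v,z)-\bar Q(0,z)\}^2dz .$$
We claim that $|\cdot|_*$ is a norm on $\mathcal Q$. If $|Q|_*=0$, the polynomial $\bar Q(v,z)-\bar Q(0,z)$ vanishes identically, because $\mathcal V$ has $k+1$ points in each coordinate. Thus $\nabla_v\bar Q=0$. The map $Q\mapsto\bar Q$ commutes with derivatives. It is injective on polynomials, since it multiplies the terms of highest degree by $\int\kappa>0$. It follows that $\nabla_vQ=0$, and hence $Q=0$.

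*Part 2: local inversion.* Fix $w_0\in PD$. On $\Omega=\{\|v\|_\infty\le k+2,\ \|y\|\le2\}\subset\mathbb R^N\times\mathcal M$, define
$$\tilde\Psi(v,y)=\Psi(\eta v,w_0+\eta y)-\Psi(0,w_0+\eta y).$$
Its Taylor polynomial $Q$ of degree $k$ at the origin belongs to $\mathcal Q$. Taylor's theorem and the equivalence of norms on $\mathcal Q$ give
$$\|\tilde\Psi-Q\|_{C^2(\Omega)}\lesssim n^{-1/2},\qquad\|Q\|_{C^2(\Omega)}\lesssim|Q|_* .$$
In (A.5), change variables, replace $\tilde\Psi$ by $Q$, and then replace $V_v$ by $v+T$. For $z\in\mathcal M$ with $\|z\|\le1$, this yields
$$\eta^{-m}(R\psi)(v,w_0+\eta z)=\bar Q(v,z)-\bar Q(0,z)+O\big(|Q|_*\delta/\eta+n^{-1/2}\big).$$
Since $\delta/\eta\to0$, the first error term can be absorbed, and
$$|Q|_*\lesssim\eta^{-m}r(w_0)+n^{-1/2},\qquad r(w_0)^2=\sum_{v\in\mathcal V}\int_{\|z\|\le1}(R\psi)(v,w_0+\eta z)^2dz .$$
The supremum in (A.6) at $w_0$ is thus $\lesssim\eta^{-2}\{\eta^{-m}r(w_0)+n^{-1/2}\}$.

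The fibres of $D'$ over points within distance $\eta$ of $PD$ have volumes bounded away from zero. By the Cauchy–Schwarz inequality and Fubini's theorem, $\int_{PD}r\lesssim\|R\psi\|$. Since $\delta\eta^{-m-2}\le L\eta^2$, part 2 follows from (A.6). ∎

*Proof of Theorem 4.1.* For every $\psi$ admitted in (4.2), Lemma A.2 gives
$$\eta^2\|R\psi\|\le n^{-1/2}+\eta^2\|\widehat R-R\|=O_p(n^{-1/2}).$$
By Lemmas A.2 and A.4(2), $|e^\top\widehat S\psi|=O_p(n^{-1/2})$ uniformly over these $\psi$ and over unit vectors $e\perp\mathcal S_C$. This proves part 1.

Under $N_k$, Lemma 3.1 provides $\psi_1,\dots,\psi_d\in\mathcal N$ such that the vectors $b(\psi_i)$ form a basis of $\mathcal S_C$. Lemmas A.2 and A.4(1) give
$$\sqrt n\,\eta^2\|\widehat R\psi_i\|=O_p(\eta),\qquad \widehat S\psi_i=b(\psi_i)+o_p(1).$$
By (4.2), uniformly over unit vectors $e\in\mathcal S_C$,
$$e^\top\widehat\Delta e\ge\max_i\frac{\{e^\top b(\psi_i)\}^2}{\|\psi_i\|_H^2}-o_p(1)\ge c-o_p(1)$$
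for some $c>0$. Lemma A.3 proves part 2.

It remains to check uniformity. The constants in the lemmas depend on the copula only through bounds on finitely many derivatives over a compact set. These bounds are uniform for the copulas $C_{Ax}$. Since $A\mathcal M^\perp=\mathcal M^\perp$, the matrix $A$ maps each set $w+\mathcal M^\perp$ onto another such set. For small $\varepsilon_0$, the functions $x\mapsto\psi_i(Ax)$ are therefore supported in $D$, bounded in $H$, and in the space $\mathcal N$ associated with $C_{Ax}$. Their average gradients are $|\det A|^{-1}A^\top b(\psi_i)$. Hence $c$ can be chosen uniformly too. Taking $\widehat P=P$ gives the statement about harmless margins. ∎

### A.3 Proof of Theorem 5.1

We compare two mixtures over rapidly oscillating nuisance functions, a standard device for such lower bounds (Birgé and Massart 1995; Robins et al. 2009). A *shift* is a map $\nu(u)=(\nu_1(u_1),\dots,\nu_q(u_q))$ with each $\nu_j\in C_c^\infty(0,1)$.

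**Lemma A.5.** *Let $\mathcal X$ and $f$ be bounded, let $m\ge1$, and let $0<\sigma=o(n^{-2s/m})$. For $\omega\in\mathbb R$ and $w\in P\mathcal X$, let $\nu_{\omega,w}$ be a shift that is $1$-periodic in $\omega$. Suppose that these shifts are bounded in $C^1$ and Lipschitz in $(\omega,w)$ for the supremum norm, uniformly in $n$.*

*For large $n$, there is a prior on margins satisfying A3 with the following property. For any conditional copula $C$, the resulting law of the sample is within $o(1)$ in total variation of the law of an i.i.d. sample with conditional distribution function*
$$\int_0^1C_x\{y+\sigma\nu_{\omega,Px}(y)\}\,d\omega,\qquad y\in[0,1]^q .$$

*Proof.* Choose $\lambda>0$ with $n^2\lambda^m\to0$ and $\sigma\lambda^{-s}\to0$. Identify $\mathcal M$ with $\mathbb R^m$. Let $\chi$ be Lipschitz, equal to one on $[-\frac12,\frac12]^m$, and zero outside $[-1,1]^m$. With independent variables $Z_i$, uniform on $[0,1]$, define
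$$\omega(w)=\sum_{i\in\mathbb Z^m}Z_i\,\chi(w/\lambda-i).$$
This field is $O(1/\lambda)$-Lipschitz. At every $w$, at least one coefficient equals one, so $\omega(w)$ is uniform modulo one. Its values at points that are pairwise more than $2\lambda$ apart in the maximum norm are independent.

On $[0,1]$, let $F_j(y_j\mid x)$ be the $j$-th component of $y+\sigma\nu_{\omega(Px),Px}(y)$. For large $n$ these are distribution functions. They satisfy A3, because their increments in $x$ are
$$\lesssim\sigma\min(1,\|x-x'\|/\lambda)\le\sigma\lambda^{-s}\|x-x'\|^s .$$
The density of $PX$ is bounded, so the points $PX_i$ are pairwise more than $2\lambda$ apart with probability $1-O(n^2\lambda^m)$. Given such covariates, the responses are independent under the prior and have the stated distribution functions. ∎

*Proof of Theorem 5.1.* Choose $\ell\in\mathcal M\setminus\mathcal S_C$ and put $A=I+\varepsilon e\ell^\top$. For small $\varepsilon$, we have $A^\top\mathcal M=\mathcal M$ and
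$$A^\top P_Ce=P_Ce+\varepsilon\|P_Ce\|^2\ell .$$
The projectors on $\mathcal S_C$ and $A^\top\mathcal S_C$ are thus at least $c_0\varepsilon$ apart, for some $c_0>0$. Set $\varepsilon=3t/(c_0\sqrt n)$. Since $s<m/(4k)$, we can choose $\sigma=o(n^{-2s/m})$ with $\varepsilon\sigma^{-k}\to0$.

*Finite differences.* Fix $\zeta>0$ and choose $\mathcal L$ with $\|\mathcal D(\partial_eC-\mathcal LC)\|_c<\zeta$. By Leibniz's rule, $\mathcal D(a_\alpha\partial_u^\alpha C)$ involves only $c$ and its derivatives in the coordinates of $u_\alpha$. By A4 and approximation in $C^q$, we may therefore assume that each $a_\alpha$ is a finite sum of products $\gamma(w)\prod_{j:\alpha_j>0}a_j(u_j)$ of smooth compactly supported functions.

For one such product, form $|\alpha|$ shifts $\nu^{(i)}$, each acting on a single coordinate. Coordinate $j$ is shifted once by $a_j$, and $\alpha_j-1$ times by a cutoff equal to one on the support of $a_j$. Then
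$$\sigma^{-|\alpha|}\sum_{I\subset\{1,\dots,|\alpha|\}}(-1)^{|\alpha|-|I|}C_x\Big\{u+\sigma\sum_{i\in I}\nu^{(i)}(u)\Big\}
=\prod_ja_j(u_j)\int_{[0,1]^{|\alpha|}}(\partial_u^\alpha C_x)\Big\{u+\sigma\sum_it_i\nu^{(i)}(u)\Big\}dt .$$
Apply $\mathcal D$, sum over the products, and use dominated convergence with the bound in A4. We obtain fixed shifts $\nu^0=0,\nu^1,\dots,\nu^M$ and functions $\gamma_i(w)$, with $\sum_i\gamma_i=0$ and $\|\gamma_i\|_{C^1}=O(\sigma^{-k})$, such that
$$\Big\|\mathcal D\Big[\sum_i\gamma_i(Px)\,C_x\{u+\sigma\nu^i(u)\}-\mathcal LC_x(u)\Big]\Big\|_c\to0 . \tag{A.7}$$

*The two priors.* For $\iota\in\{0,1\}$, let $\omega\mapsto\nu_{\omega,w}$ run cyclically through $\nu^0,\dots,\nu^M$. It rests at $\nu^i$ for a time $\pi_i+\iota\varepsilon(\ell^\top w)\gamma_i(w)$ and then moves linearly to the next shift. Here $\pi_0=1/2$, while the other $\pi_i$ and all travel times equal $1/(4M+2)$. The period is one. Since $\varepsilon\sigma^{-k}\to0$, the conditions of Lemma A.5 hold.

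Combine the prior for $\iota=1$ with the copula $C_x$, and the prior for $\iota=0$ with the copula $C_{Ax}$. For large $n$, both are supported in $\mathcal P(s,L,\varepsilon_0)$. Let $p_1$ and $p_0$ be the corresponding averaged conditional densities. Let $p_*$ be the averaged density for $\iota=0$ and the copula $C_x$.

*Their distance.* The densities $p_1$ and $p_*$ differ only through the resting times. By (A.7),
$$p_1-p_*=\varepsilon(\ell^\top x)\,\mathcal D\mathcal LC+o(\varepsilon)\quad\text{in }\|\cdot\|_c .$$
Moreover, with $\nu=\nu_{\omega,Px}$ for $\iota=0$,
$$p_0-p_*=\int_0^1(c_{Ax}-c_x)\{y+\sigma\nu(y)\}\prod_j\{1+\sigma\nu_j'(y_j)\}\,d\omega=\varepsilon(\ell^\top x)\,\partial_ec+o(\varepsilon)$$
in the same norm, by A4 and dominated convergence. The rest at $\nu^0$ ensures that $p_1\ge c/4$.

The squared Hellinger distance for one observation is thus at most $4\|p_1-p_0\|_c^2$. It is subadditive over products, and the Hellinger distance bounds the total variation distance. By Lemma A.5, the total variation distance between the two mixtures is therefore at most
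$$2\sqrt n\,\|p_1-p_0\|_c+o(1)\le\frac{6t\zeta}{c_0}\sup_{x\in\mathcal X}|\ell^\top x|+o(1).$$
The two targets are at least $3t/\sqrt n$ apart. For any estimator, the two probabilities of an error above $t/\sqrt n$ hence sum to at least one minus this distance. Let $n\to\infty$ and then $\zeta\to0$. ∎

### A.4 Proof of Theorem 6.1

We work in the coordinates $y_j=\Phi^{-1}(u_j)$, which preserve the form of the operators in Definitions 3.1 and 5.1. Let $\Phi_\rho$ and $\varphi_\rho$ be the bivariate normal distribution function and density, and let $\varphi=\Phi'$. With $t_\pm=(y_1\pm y_2)/\sqrt2$,
$$\varphi_\rho=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{t_+^2}{2(1+\rho)}-\frac{t_-^2}{2(1-\rho)}\Big\}.$$
We use the identity $\partial_\rho\Phi_\rho=\varphi_\rho=\partial_1\partial_2\Phi_\rho$ of Plackett (1954), together with
$$\partial_1\Phi_\rho=\varphi(y_1)\Phi\Big(\frac{y_2-\rho y_1}{\sqrt{1-\rho^2}}\Big),\qquad(\partial_1^2+y_1\partial_1)\Phi_\rho=-\rho\varphi_\rho .$$

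Let $\mathcal R$ be the span of $\rho$ and the functions $(1\pm\rho)^{-i}$, $i\ge0$. By partial fractions, (6.1) means that $\rho'=r(\rho)$ for some $r\in\mathcal R$. Each $y$-derivative of $\varphi_\rho$ is $\varphi_\rho$ times a polynomial in $y$ and $(1\pm\rho)^{-1}$. Hence, for fixed $y$ and as functions of $\rho$,
$$\partial_y^\alpha\Phi_\rho\in\varphi_\rho\mathcal R+\operatorname{span}(\partial_1\Phi_\rho,\partial_2\Phi_\rho),\qquad|\alpha|\ge1 . \tag{A.8}$$

**Sufficiency.** Let $\beta\notin\mathcal M$, and let $D$ be a window such that $\rho$ is nonconstant on $\beta^\top D$. Suppose that some $e$ with $\beta^\top e=1$ is $k$-confounded. The sets $\beta^\top D_w$ are open intervals, and those with $w$ in any dense subset of $PD$ cover $\beta^\top D$. On each interval where (3.1) holds, (A.8) at $y=(0,0)$ gives
$$\rho'=r(\rho)+a\sqrt{1-\rho^2}$$
for some $r\in\mathcal R$ and $a\in\mathbb R$. Thus $\rho$ is analytic on $\beta^\top D$, and it is nonconstant on every subinterval.

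Fix one such interval, and substitute this equation into (3.1) at $y=(0,1)$. With $E(\rho)=\exp[-1/\{2(1-\rho^2)\}]$, we obtain
$$\frac a{2\pi}E(\rho)=\frac{\tilde r(\rho)E(\rho)}{\sqrt{1-\rho^2}}+a_1\Phi\Big(\frac1{\sqrt{1-\rho^2}}\Big)+a_2\Phi\Big(\frac{-\rho}{\sqrt{1-\rho^2}}\Big)$$
on an interval of values of $\rho$, for some $\tilde r\in\mathcal R$ and constants $a_1,a_2$. Continue this identity analytically once around $\rho=1$, which changes the sign of the square root. Add the result to the original identity. Since $\Phi$ is entire and $\Phi(z)+\Phi(-z)=1$, we find $aE(\rho)/\pi=a_1+a_2$. Hence $a=0$, and by analyticity $\rho'=r(\rho)$ on all of $\beta^\top D$.

If this happened for every window in a sequence increasing to $\mathcal X$, then $\rho$ would be analytic on $\beta^\top\mathcal X$ and would solve (6.1). Under conditions 1 and 2, some window therefore satisfies $N_k$ for all $k$, and so does every larger one. Theorem 4.1 applies.

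**Necessity.** The correlation stays in a compact subset of $(-1,1)$ on any bounded neighbourhood of $\mathcal X$. Hence A4 holds with
$$G_x(u)=c_x(u)\exp\{a(1+\|y\|+\varepsilon_1\|y\|^2)\}$$
for a large constant $a$ and small $\varepsilon_1$. Let $\beta^\top e=1$, so that $\partial_eC=\rho'\varphi_\rho$. By Theorem 5.1, it suffices to show that $e$ is regularly confounded when condition 1 or 2 fails.

Let $\mathcal A_k$ be the closure of the linear space $\{\mathcal LC\}$ in the seminorm
$$\|\mathcal Dg\|_c=\Big\{\mathrm E\int(\partial_1\partial_2g)^2/\varphi_\rho\,dy\Big\}^{1/2}.$$
Let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero. We use the following cutoff principle. Suppose that $g$ is a combination of $y$-derivatives of $\varphi_\rho$ of orders at most $k-2$, with coefficients smooth in $(y,w)$. Suppose also that $g/\varphi_\rho$ and its first two $y$-derivatives grow at most polynomially, uniformly in $x\in\mathcal X$. Then $g\in\mathcal A_k$, because $\chi(y_1/M)\chi(y_2/M)g$ is of the form $\mathcal LC$ and converges to $g$ as $M\to\infty$.

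If $\beta\in\mathcal M$, then $\rho'(\beta^\top x)$ is a function of $w$, and the principle gives $\partial_eC\in\mathcal A_2$.

Now suppose that (6.1) holds. We show that each element of $\varphi_\rho\mathcal R$ lies in some $\mathcal A_k$. The principle gives $\varphi_\rho\in\mathcal A_2$. Also $\rho\varphi_\rho\in\mathcal A_2$, as the limit of $-\chi(y_1/M)(\partial_1^2+y_1\partial_1)\Phi_\rho$.

It remains to treat $\lambda^i\varphi_\rho$, where $\lambda=(1\pm\rho)^{-1}$. Put $t=t_\pm$ with the same sign, and write $\partial_t^j\varphi_\rho=h_j(t,\lambda)\varphi_\rho$. The polynomial $h_j$ has degree $j$ in $\lambda$ with leading coefficient $(-t)^j$, and $h_{2j}(0,\lambda)$ is a nonzero multiple of $\lambda^j$.

By the second property, any polynomial in $(t,\lambda)$ is a linear combination of the $h_j$ plus $t$ times another polynomial. Applying this three times gives
$$\lambda^i=\sum_ja_j(t)h_j(t,\lambda)+t^3Q(t,\lambda)$$
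with polynomials $a_j$ and $Q$. By the first property, $\{1-\chi(t/\varepsilon)\}t^3Q$ is a combination of the $h_j$, $j\le\deg_\lambda Q$, with coefficients smooth in $t$. The cutoff principle now shows that
$$\{\lambda^i-\chi(t/\varepsilon)t^3Q(t,\lambda)\}\varphi_\rho\in\mathcal A_k$$
for some $k$ that does not depend on $\varepsilon$. The function $\chi(t/\varepsilon)t^3$ and its first two derivatives are $O(\varepsilon)$. Letting $\varepsilon\to0$ gives $\lambda^i\varphi_\rho\in\mathcal A_k$. ∎

## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Bonhomme, S., Jochmans, K., Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

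Bonhomme, S., Jochmans, K., Newey, W. K., Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Evdokimov, K. S., Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Fermanian, J.-D., Lopez, O. (2018). Single-index copulas. *J. Multivariate Anal.* 165, 27–55.

Hirshberg, D. A., Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Jin, J., Mackey, L., Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th International Conference on Machine Learning*.

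Nagler, T., Claeskens, G., Gijbels, I. (2025). On dimension reduction in conditional dependence models. arXiv:2505.01052.

Patton, A. J. (2006). Modelling asymmetric exchange rate dependence. *Internat. Econom. Rev.* 47, 527–556.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Portier, F., Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. *J. Multivariate Anal.* 166, 160–181.

Powell, J. L., Stock, J. H., Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Waterman, R. P., Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

Xia, Y., Tong, H., Li, W. K., Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64, 363–410.
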